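\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Optimal Truncation Rates for Network-Aware Multi-Agent Reinforcement Learning without the Exponential Decay Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scalable network-aware (SNA) framework for decentralized voltage control trains each actor with critics truncated to $\kappa$ hops. Xu, Zheng and Qu showed that, if the Q-functions decay exponentially, truncation changes the actor objective by at most $2c\rho^{\kappa+1}$. The generally available constants are $\rho=\gamma$ and $c=O(H)$, where $\gamma$ is the discount factor and $H=1/(1-\gamma)$. We strengthen this guarantee in three ways. First, we remove the decay assumption, which can fail when states are hidden, and determine on every graph the exact worst-case error in comparing two actors. Second, for on-policy data we reduce the prefactor from $H$ to $\sqrt H$. When local states are observed, this also holds for temporal-difference critics. Third, for stationary data we replace $\gamma$ by a rate determined by the numerical range of the closed-loop transition operator. The new rate is strictly smaller unless that range is dense in the unit disk. For reversible closed loops, the sufficient radius falls from $\tilde O(H)$ to $\tilde O(\sqrt H)$ at any coupling strength. Explicit networks show that the prefactor is optimal, and that the rate is optimal for a family of numerical ranges realizing every radius exponent from $1/2$ to $1$.
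\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{nverter-based} generators can help regulate the voltage of a power grid using only their own measurements. Multi-agent reinforcement learning (MARL) can tune such controllers without a grid model. Under centralized training, however, every critic reads the whole network, and training becomes harder as generators are added.

The SNA framework of Xu, Zheng and Qu \cite{xu} restricts each critic to a $\kappa$-hop neighborhood and lets each actor consult only nearby critics. Its main guarantee \cite[Prop.~2]{xu} is that, under the $(c,\rho)$-exponential decay property, the truncated and centralized actor objectives differ by at most $2c\rho^{\kappa+1}$. The constants $(c,\rho)=(\bar r/(1-\gamma),\gamma)$, for rewards in $[0,\bar r]$, are taken from Qu, Wierman and Li \cite{qu}.

Decay of this kind also underlies the results for stochastic networks \cite{lin}, continuous spaces \cite{ren,dwang} and neural critics \cite{wwang}. For the temporal-difference (TD) fixed point, the recent analysis in \cite{wwang} gives the error $c\rho^{\kappa+1}/(1-\gamma)$, whose prefactor is of order $H^2$. Decay that does not come from discounting has been obtained from Dobrushin-type conditions \cite{quavg}. The sharpest such condition known to us is the spectral certificate of Chakraborty \emph{et al.} \cite{chak}, which improves on $\gamma$ only when the closed loop is weakly coupled.

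Two difficulties remain. The decay property is proved for functions of states, whereas SNA critics read observations. In addition, without weak coupling, the certified radius is at least of the order of the horizon $H$. In this paper, we address both by bounding only the part of a critic's error that depends on the action being optimized. Our contributions are the following.
\begin{enumerate}
\item With hidden states and any replay distribution, we find the exact worst-case error in comparing two actors, without assuming decay (Proposition~\ref{p:any}).
\item Our main result bounds the actor error by a polynomial approximation residual, with prefactor of order $\sqrt H$ (Proposition~\ref{p:main}). The residual decays at least at the discount and Dobrushin rates, and also at a rate given by the numerical range (Proposition~\ref{p:rate}).
\item We give a class of arbitrarily strongly coupled networks in which a radius sublinear in $H$ suffices under every decentralized policy (Proposition~\ref{p:class}), and we prove matching lower bounds for our general estimates (Proposition~\ref{p:lower}).
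\end{enumerate}

Several of our tools have a history elsewhere. Polynomial approximation was used to prove spatial decay for band matrices \cite{dms}, reversible random walks \cite{carne} and frustration-free spin systems \cite{gh}, and to approximate value functions in \cite{petrik}. Diffusive localization for exclusion dynamics appears in \cite{ggm}. Our Faber polynomial estimate is Beckermann's GMRES bound \cite{beck}. Ollivier \cite{oll} showed that a Dirichlet norm controls policy-gradient bias, and our gain in the prefactor is related to that observation and to the total-variance argument of \cite{azar}. That centralized and decentralized critics can give equal expected updates was observed in \cite{lyu}.

Section II sets up the model and the error measure, and Section III collects the tools. Section IV states the guarantees. Section V applies them and examines their sharpness, and Section VI concludes. The proofs are in the appendices.

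\section{Problem Formulation}
This section defines the networked Markov decision process (MDP) and the two actor objectives, and then explains how we compare them.

\subsection{Networked MDP with Local Observations}
The $N$ agents are the nodes of a connected undirected graph with distance $d_{ij}$. Write $\cN_i^\kappa=\{j:d_{ij}\le\kappa\}$. States and actions lie in standard Borel spaces and evolve by
\begin{equation}\label{e:dyn}
s_{k,t+1}=\Phi_k(s_{\cN_k^1,t},a_{k,t},\xi_t),
\end{equation}
where the disturbances $\xi_t$ are i.i.d.\ and exogenous. The model of \cite{xu} is the case in which different nodes read independent components of $\xi_t$. We also allow shared disturbances.

Agent $k$ observes a function $o_k$ of $s_k$ and receives $r_k(o_k,a_k)\in[0,\bar r]$. A bounded entropy bonus may be included in $r_k$. Each action space carries a finite reference measure. Given the state, the agents act independently with positive densities $\pi_k(\cdot|o_k)$. We fix this current policy $\pi$ and $\gamma\in(0,1)$.

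Let $s'$ denote the next state, and define
\[
(\sM v)(s,a)=\E[v(s')\mid s,a],\qquad (\sA u)(s)=\int u(s,a)\,\pi(da|o),\qquad P=\sA\sM,\qquad g_j=\sA r_j .
\]
Thus $P$ is the closed-loop transition operator, and the individual Q-function satisfies
\begin{equation}\label{e:Q}
Q_j=r_j+\gamma\sM\sA Q_j=r_j+\sum_{t\ge0}\gamma^{t+1}\sM P^tg_j .
\end{equation}
Let $\cD$ be the distribution of states in the replay buffer. Expectations, standard deviations $\sd(\cdot)$ and the $L^2$ norm $\|\cdot\|$ refer to $s\sim\cD$ and $a\sim\pi(\cdot|o)$.

\subsection{Critics and Actor Objectives}
The centralized critic is $\E[Q_j\mid o,a]$. Let $\Pi_j$ denote conditional expectation given $(o_{\cN_j^\kappa},a_{\cN_j^\kappa})$. We consider two truncated critics:
\begin{equation}\label{e:critics}
\text{regression: }\ \hat Q_j=\Pi_jQ_j,\qquad\qquad
\text{TD: }\ \hat Q_j=\Pi_j(r_j+\gamma\sM\sA\hat Q_j).
\end{equation}
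The first averages out the distant variables, as in the analysis of \cite{xu}, with the weights that least-squares regression on returns produces. The second is the fixed point of the one-step update used in training.

Fix an agent $i$ and put
\[
f=\frac1N\sum_j\E[Q_j\mid o,a],\qquad \hat f=\frac1N\sum_{j\in\cN_i^\kappa}\hat Q_j,\qquad Z(f)=\int e^f\,da_i .
\]
The Boltzmann targets are $b=e^f/Z(f)$ and $\hat b=e^{\hat f}/Z(\hat f)$. For a candidate actor $p(a_i|o_i)$, the centralized and SNA objectives are
\[
J(p)=\E\,\mathrm{D_{KL}}(p\,\|\,b),\qquad \hat J(p)=\E\,\mathrm{D_{KL}}(p\,\|\,\hat b).
\]
We consider actors for which these are finite. The quantity bounded in \cite[Prop.~2]{xu} is $|\Delta(p)|$, where
\begin{equation}\label{e:Delta}
\Delta(p)=J(p)-\hat J(p)=\E\Big[\log\frac{Z(f)}{Z(\hat f)}-\int p\,(f-\hat f)\,da_i\Big].
\end{equation}

\subsection{Justification for the Error Measure}
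Adding a constant to an objective does not affect training. We therefore also study the \emph{comparison error}
\[
G(p,p')=\Delta(p')-\Delta(p).
\]
If $\hat p$ minimizes $\hat J$ over a class of actors, then $J(\hat p)-J(p)\le G(p,\hat p)$ for every $p$ in that class.

With hidden states, $\Delta$ itself need not decay exponentially. Take a path of $N=\kappa+2$ nodes and $i=1$. Node $N$ holds and observes a uniform bit $x$ that never changes. Node $1$ has state $(x,y)$ and observes only $y$, which is an independent uniform bit under $\cD$. Let $y'=\mathbf 1\{a_1=x\}$ and $r_1=y$, let $\pi_1$ be uniform, and let all other rewards vanish. Then
\[
\E[Q_1\mid o,a]=y+\gamma\mathbf 1\{a_1=o_N\}+\text{const}.
\]
An arbitrarily distant observation changes this critic by $\gamma$, so no fixed pair $(c,\rho)$ with $\rho<1$ gives exponential decay for all these paths. Moreover, $\hat Q_1$ does not depend on $a_1$. Hence $\Delta(\pi_1)=\log\cosh(\gamma/(2N))$, which is of order $\kappa^{-2}$. Accordingly, we bound $G$ in general, and both $G$ and $\Delta$ when $o=s$.

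\section{Preliminaries}
\subsection{On-Policy Replay Distributions}
We call $\cD$ \emph{admissible} if, for some $\theta\in(0,1)$,
\begin{equation}\label{e:adm}
\gamma^2\,\cD P\le\theta^2\,\cD\quad\text{as measures}.
\end{equation}
In that case we set $\Lambda=\theta/\sqrt{1-\theta^2}$. Both usual on-policy distributions are admissible. A stationary distribution has $\theta=\gamma$. A discounted occupancy $\cD=(1-\gamma)\cD_0+\gamma\cD P$ has $\theta=\sqrt\gamma$, for any initial law $\cD_0$. In both cases $\Lambda\le\sqrt H$.

Jensen's inequality and \eqref{e:adm} give
\begin{equation}\label{e:M}
\|\gamma\sM v\|\le\theta\|v\|.
\end{equation}
The TD map in \eqref{e:critics} is therefore a contraction. Its unique fixed point takes values in $[0,\bar rH]$, because the map preserves that range.

For two conditional densities of $a_i$, put $\chi(p,p')=\|(p-p')/\pi_i\|$. If both are at most $B\pi_i$, then $\chi\le\sqrt{2B}$. For finite actions with $\pi_i\ge\pi_{\min}$, we always have $\chi\le\sqrt{2/\pi_{\min}}$.

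\subsection{Numerical Range and Faber Polynomials}
If $\cD$ is stationary, $P$ is a contraction on the complex Hilbert space of mean-zero functions in $L^2(\cD)$. Its numerical range on that space is $W(P)=\{\langle Pv,v\rangle:\|v\|=1\}$. This set lies in the closed unit disk, and in $[-1,1]$ if the chain is reversible.

Let $K$ be a compact convex subset of the closed unit disk with more than one point. Let $\Psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus K$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Define
\begin{equation}\label{e:rho}
\rho_K=1/|\Psi^{-1}(1/\gamma)|.
\end{equation}
The Schwarz lemma, applied to $z\mapsto1/\Psi^{-1}(1/z)$, gives $\rho_K\le\gamma$, with equality only when $K$ is the whole disk.

The Faber polynomial $F_n$ is the polynomial part of $(\Psi^{-1})^n$ at infinity, and has degree $n$. We use three known facts, the first two for $n\ge1$.
\begin{itemize}
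\item[(F1)] If a bounded Hilbert space operator $T$ has numerical range in $K$, then $\|F_n(T)\|\le2$ \cite{beck}.
\item[(F2)] $|F_n(\Psi(w))-w^n|\le1$ for $|w|>1$ \cite{kp}; see also \cite{bc}.
\item[(F3)] If $\Psi$ is analytic on $|w|>1$, has a simple pole at infinity and satisfies $\operatorname{Re}(1+w\Psi''/\Psi')>0$, then it maps conformally onto the complement of a compact convex set \cite[Ch.~2]{pom}.
\end{itemize}

\section{Methods}
We begin with arbitrary replay distributions. We then state the main guarantee, derive its rates and explain the mechanism.

\subsection{Guarantee for Arbitrary Replay Distributions}
\begin{proposition}\label{p:any}
With regression critics, for any observation maps, any $\cD$ and any actors $p,p'$,
\begin{equation}\label{e:any}
|G(p,p')|\le\frac{\bar r}{N(1-\gamma)}\sum_{j\notin\cN_i^\kappa}\gamma^{d_{ij}+1}.
\end{equation}
For every graph, $i$ and $\kappa$, equality holds for some deterministic, fully observed system and some $p,p'$.
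\end{proposition}

The right side is at most $\bar rH\gamma^{\kappa+2}$. The critics within $\kappa$ hops contribute no error, even when they approximate the centralized critics poorly.

\subsection{Main Guarantee}
For $n\ge0$, define the residual
\begin{equation}\label{e:eps}
\varepsilon_{j,n}=\inf\{\sd(q(P)g_j):\ q\text{ a real polynomial},\ \deg q\le n,\ q(1/\gamma)=1\}.
\end{equation}

\begin{proposition}\label{p:main}
Let $\cD$ be admissible.

(a) With regression critics and any observation maps,
\begin{equation}\label{e:maina}
|G(p,p')|\le\chi(p,p')\,\frac{\Lambda}{N}\sum_{j\notin\cN_i^\kappa}\varepsilon_{j,d_{ij}}.
\end{equation}

(b) Suppose $o=s$, and let
\[
E_\kappa=\frac\Lambda N\Big(2\sum_{j\in\cN_i^\kappa}\varepsilon_{j,\kappa}+\sum_{j\notin\cN_i^\kappa}\varepsilon_{j,d_{ij}}\Big).
\]
With either regression or TD critics,
\begin{equation}\label{e:mainb}
|G(p,p')|\le\chi(p,p')\,E_\kappa,\qquad
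|\Delta(p)|\le\max\{\chi(p,b),\chi(p,\hat b)\}\,E_\kappa .
\end{equation}
\end{proposition}

\subsection{Decay Rates}
Write $\sigma_j=\sd(g_j)\le\bar r/2$.

\begin{proposition}\label{p:rate}
For every $\cD$,
\begin{equation}\label{e:mono}
\varepsilon_{j,n}\le\gamma^n\sd(P^ng_j)\le\gamma^n\bar r/2 .
\end{equation}
If $\cD$ is stationary and $W(P)\subset K$, then
\begin{equation}\label{e:rate}
\varepsilon_{j,n}\le C\sigma_j\rho_K^n,\qquad\text{and hence}\qquad
E_\kappa\le\frac{C\bar r\gamma}{\sqrt{1-\gamma^2}}\,\rho_K^\kappa ,
\end{equation}
with $C=3$. For the unit disk one may take $C=1$. For $K=[-\lambda,\lambda]$ with $0<\lambda\le1$ one may take $C=2$, and
\begin{equation}\label{e:seg}
\rho_K=\frac{\gamma\lambda}{1+\sqrt{1-\gamma^2\lambda^2}} .
\end{equation}
\end{proposition}

By \eqref{e:mono}, every network has $E_\kappa\le\bar r\sqrt H\gamma^\kappa$ under either on-policy distribution. For a reversible closed loop, \eqref{e:seg} with $\lambda=1$ gives $1-\rho_K\sim\sqrt{2/H}$ as $H\to\infty$. A radius of order $\sqrt H\log(\bar rH/\epsilon)$ then ensures $E_\kappa\le\epsilon$, with no assumption on mixing or coupling strength.

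Exact stationarity can be relaxed. If $\cD\le B\mu$ for a stationary $\mu$, then $\sd_{\cD}\le\sqrt B\sd_\mu$, so the residual bounds computed for $\mu$ hold for $\cD$ with an extra factor $\sqrt B$. This covers the discounted occupancy from any $\cD_0\le B\mu$.

\subsection{Rationale}
The usual decay argument keeps the first $n$ terms of the series \eqref{e:Q} and discards the rest. This is the choice $q(z)=(\gamma z)^n$ in \eqref{e:eps}. Every other linear combination of those terms is equally local, and some combinations also reproduce most of the discarded tail. The polynomial is used only in the analysis, so the SNA updates need no change and no knowledge of $K$.

The prefactor improves for a separate reason. A Bellman residual can be amplified by a factor $H$ in the value function. Most of such a large error is a function of the state alone, however, and is invisible to the actor. The part that depends on the actions is amplified only by $\Lambda$, and this remains true after the projection in the TD equation. Appendices A--C give the proofs.

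\section{Case Study}
The cases in this section are analytical. They show when the faster rates apply and how far the bounds can be improved.

\subsection{Networks with Fast Rates}
\subsubsection{Linear droop model}
Let the voltages follow $v'=(I-\eta(I+Y))v+\eta a+\xi$, where $Y$ is symmetric and supported on the graph, and $\xi$ is isotropic Gaussian noise. Let each $a_k$ be Gaussian, with mean affine in $v_k$ and a variance common to all agents. The closed-loop matrix $A$ is symmetric for all local gains. If $A$ is stable, the stationary covariance is a multiple of $(I-A^2)^{-1}$. The covariance between $v$ and $v'$ is then symmetric, so the chain is reversible and \eqref{e:seg} applies.

\subsubsection{Devices with neighbor-dependent speeds}
Let node $k$ have finitely many states and an arbitrary controlled kernel $R_k(s_k'|s_k,a_k)$. Give each edge $e$ an arbitrary function $V_e\ge0$ of the states of its two endpoints. At each step, the disturbance schedules a random set of pairwise nonadjacent nodes. Each scheduled node $k$ independently makes an $R_k$-transition with probability $\exp(-\sum_{e\ni k}V_e(s))$. In all other cases a node keeps its state.

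Let $L\ge2$ be a common multiple of the lengths of the simple directed cycles in the nodes' graphs of possible transitions. For tap changers that move one position at a time, $L=2$.

\begin{proposition}\label{p:class}
Under every decentralized policy, this network has a stationary distribution for which $W(P)$ lies in the convex hull $K$ of the $L$th roots of unity. For this set,
\[
1/\rho_K\ge1+(3H)^{-L/(L+2)} .
\]
\end{proposition}

The sufficient radius is thus $\tilde O(H^{L/(L+2)})$, uniformly in the graph, the policy and the size of the couplings $V_e$. The chain need not be reversible.

\subsection{Worst-Case Networks}
For $\beta\in[1,2]$, let
\[
\Psi_\beta(w)=1+\frac w\beta\Big(1-\frac1w\Big)^\beta .
\]
Appendix E shows that this is the exterior map of a compact convex subset $K_\beta$ of the closed unit disk. The family runs from the disk $K_1$ to the segment $K_2=[-1,1]$. By \eqref{e:rho}, the rate $\rho_\beta=\rho_{K_\beta}$ solves $\gamma(1-\rho)^\beta=\beta(1-\gamma)\rho$. Hence $1-\rho_\beta\sim(\beta/H)^{1/\beta}$, and the sufficient radius is $\tilde O(H^{1/\beta})$.

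\begin{proposition}\label{p:lower}
Take the path $0,1,\dots,d$ with $i=d>\kappa$. Each statement below holds for some fully observed system with stationary $\cD$, $\sigma_0>0$ and $r_j=0$ for $j\ne0$, and for some actors with $0<\chi(p,p')<\infty$. Either kind of critic may be used.

(a) For any given $\beta\in[1,2]$, we have $W(P)\subset K_\beta$ and
\[
G(p,p')=\chi(p,p')\,\frac{\sigma_0}{N}\,\frac{\rho_\beta^{\,d+1}}{\sqrt{1-\rho_\beta^2}} .
\]

(b) The disturbances are independent across nodes, the chain is reversible, $\sigma_0=\bar r/2$, and
\[
G(p,p')\ge\frac13\,\chi(p,p')\,\frac{\sigma_0}{N}\,\frac{\gamma\rho_2^{\,d}}{\sqrt{1-\gamma^2}} .
\]
\end{proposition}

Compare these values with \eqref{e:maina} and \eqref{e:rate}. Part (a) shows that the rate is optimal for every $\beta$, and for $\beta=1$ it attains the upper bound exactly. Part (b) lies within the transition model of \cite{xu} and matches the upper bound within a factor of $6$, for all $\gamma$ and $d$.

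These lower bounds are not specific to SNA. Replacing $r_0$ by $\bar r-r_0$ reverses the sign of $G$ and leaves all other data unchanged. Any actor objective formed without the reward of node $0$ therefore has at least this comparison error in one of the two systems.

\subsection{Influence of $\kappa$}
Table~\ref{t:kappa} gives the radius at which each bound first certifies $|\Delta(p)|\le0.01$. It uses $\gamma=0.99$, $\bar r=1$, $o=s$ and an actor whose $\chi$ factor in \eqref{e:mainb} is at most one.

\begin{table}[ht]
\centering
\caption{Certified Truncation Radius}\label{t:kappa}
\begin{tabular}{lccc}
\hline\hline
Guarantee & Critics & Bound & $\kappa$\\
\hline
\cite[Prop.~2]{xu} & averaged & $198\,(0.99)^\kappa$ & 985\\
\eqref{e:rate}, any stationary chain & regression or TD & $7.02\,(0.99)^\kappa$ & 653\\
\eqref{e:rate}, reversible chain & regression or TD & $14.04\,(0.868)^\kappa$ & 52\\
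\hline\hline
\end{tabular}
\end{table}

\subsection{Comprehensive Evaluation}
Our rates also include those obtained from weak coupling. For finite spaces and independent disturbances, let $\delta(v)$ be the vector of coordinatewise oscillations of $v$. Chakraborty \emph{et al.} \cite{chak} prove $\delta(Pv)\le(H^\pi)^\top\delta(v)$ for a nonnegative influence matrix $H^\pi$. They obtain the rate $\gamma\lambda_\pi$, where $\lambda_\pi$ is the spectral radius of $H^\pi$. Since $\sd(v)\le\|\delta(v)\|_1/2$, the bound \eqref{e:mono} recovers this rate. Their inequality also shows that every eigenvalue of $P$ with a nonconstant eigenfunction has modulus at most $\lambda=\min\{1,\lambda_\pi\}$. For an irreducible reversible chain with $\lambda>0$, the rate \eqref{e:seg} therefore applies, and it is strictly below both $\gamma$ and $\gamma\lambda_\pi$.

The results have limits. They concern population critics with actions drawn from the current policy, so they exclude sampling and neural approximation errors, and they do not assert convergence of training. Proposition~\ref{p:main} carries the factor $\chi$, which a uniform bound does not need, and its TD part requires observed local states. Sharpness is proved for the family $K_\beta$ rather than for every $K$, and for $1<\beta<2$ the example uses a shared disturbance. Finally, we have not established a rate below $\gamma$ for the full inverter model simulated in \cite{xu}.

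\section{Conclusion}
The SNA actor objective admits a guarantee without an exponential decay assumption. For on-policy data its error has a prefactor of order $\sqrt H$, and for stationary data it decays at the rate $\rho_K$ set by the numerical range of the closed loop. Neither can be improved in general. Estimating this range for detailed inverter models, and treating TD critics with hidden states, are natural next steps.

\appendices
\section{Proof of Proposition \ref{p:any}}
Suppose that $v$ depends only on the states in a set $S$ of nodes. By \eqref{e:dyn}, $\sM v$ depends only on $a_S$ and the states within one hop of $S$. Each policy reads only its own node, so $Pv$ depends only on those states. By induction,
\begin{equation}\label{e:cone}
\sM P^tg_j\ \text{ depends only on }\ s_{\cN_j^{t+1}}\ \text{ and }\ a_{\cN_j^t}.
\end{equation}

Let $\psi=(p-p')/\pi_i$. This is an integrable function of $(o_i,a_i)$ with $\E[\psi\mid s,a_{-i}]=0$. By \eqref{e:Delta},
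\begin{equation}\label{e:G}
G(p,p')=\E[\psi\,(f-\hat f)].
\end{equation}
The tower property gives $\E[\psi\,\E[Q_j\mid o,a]]=\E[\psi Q_j]$ for every $j$. If $j\in\cN_i^\kappa$, then $i\in\cN_j^\kappa$, so it also gives $\E[\psi\,\Pi_jQ_j]=\E[\psi Q_j]$. Thus, for regression critics,
\begin{equation}\label{e:far}
G(p,p')=\frac1N\sum_{j\notin\cN_i^\kappa}\E[\psi Q_j].
\end{equation}
Insert the series \eqref{e:Q}. The term $r_j$ and, by \eqref{e:cone}, the terms with $t<d_{ij}$ do not depend on $a_i$, so they contribute zero. For $t\ge d_{ij}$, the quantity $\E[\psi\sM P^tg_j]$ is a difference of two averages of a function with values in $[0,\bar r]$, so its modulus is at most $\bar r$. Summing over $t$ proves \eqref{e:any}.

For equality, use the states $\{\bot,0,1\}$, with $0$ and $1$ absorbing, and let $\cD$ put every node at $\bot$. Node $i$ moves from $\bot$ to its action $a_i\in\{0,1\}$. Any other node at $\bot$ copies its lowest-indexed neighbor that is not at $\bot$, if there is one. Let $r_j=\bar r\,\mathbf 1\{s_j=1\}$. From time $d_{ij}+1$ onward, node $j$ holds the first action of node $i$. Taking $p$ and $p'$ to be the point masses at $1$ and $0$ gives $\E[\psi Q_j]=\bar r\gamma^{d_{ij}+1}/(1-\gamma)$ for every $j$. \qed

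\section{Proof of Proposition \ref{p:main}}
Let $\sD u=u-\E[u\mid s,a_{-i}]$. The operators $\sD$, $\sA$ and $\Pi_j$ are orthogonal projections in $L^2$, and $\sD\sA=0$.

\emph{Step 1: the action-dependent part of an error.} We claim that, for $\epsilon\ge0$,
\begin{equation}\label{e:energy}
\|u\|\le\theta(\|\sA u\|+\epsilon)\quad\Longrightarrow\quad\|\sD u\|\le\Lambda\epsilon .
\end{equation}
Indeed, with $y=\|\sA u\|$,
\[
\|\sD u\|^2\le\|u-\sA u\|^2=\|u\|^2-y^2\le\theta^2(y+\epsilon)^2-y^2\le\frac{\theta^2\epsilon^2}{1-\theta^2}.
\]
The last step maximizes the quadratic, at $y=\theta^2\epsilon/(1-\theta^2)$.

\emph{Step 2: a local comparison function.} Fix $j$, $n$ and a polynomial $q$ as in \eqref{e:eps}. Since $q(1/\gamma)=1$, we can write $q(z)=1-(1-\gamma z)h(z)$ with $\deg h\le n-1$, where $h=0$ if $n=0$. Put
\[
m=\E[q(P)g_j],\qquad e=q(P)g_j-m,\qquad \tilde Q=r_j+\gamma\sM h(P)g_j+\frac{\gamma m}{1-\gamma}.
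\]
Then $\|e\|=\sd(q(P)g_j)$. By \eqref{e:cone}, $\tilde Q$ depends only on $s_{\cN_j^n}$, on $a_j$, and on the actions at distance less than $n$ from $j$. Its Bellman residual is
\begin{equation}\label{e:res}
r_j+\gamma\sM\sA\tilde Q-\tilde Q=\gamma\sM\big(g_j+\gamma Ph(P)g_j-h(P)g_j\big)-\gamma m=\gamma\sM e .
\end{equation}
By \eqref{e:Q} and \eqref{e:res}, the difference $u=Q_j-\tilde Q$ satisfies $u=\gamma\sM(\sA u+e)$. Now \eqref{e:M} and \eqref{e:energy} give
\begin{equation}\label{e:u}
\|\sD u\|\le\Lambda\|e\| .
\end{equation}

\emph{Step 3: distant critics.} Let $j\notin\cN_i^\kappa$ and $n=d_{ij}\ge1$. Then $\tilde Q$ does not depend on $a_i$, so $\sD Q_j=\sD u$. Taking the infimum over $q$ in \eqref{e:u} yields
\begin{equation}\label{e:DQ}
\|\sD Q_j\|\le\Lambda\,\varepsilon_{j,d_{ij}} .
\end{equation}
Since $\E[\psi Q_j]=\E[\psi\,\sD Q_j]$, part (a) follows from \eqref{e:far} and the Cauchy--Schwarz inequality.

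\emph{Step 4: nearby critics.} Let $o=s$, $j\in\cN_i^\kappa$ and $n=\kappa$. Then $\Pi_j\tilde Q=\tilde Q$. Put $\hat u=\hat Q_j-\tilde Q$.

For the TD critic, \eqref{e:critics} and \eqref{e:res} give $\hat u=\gamma\Pi_j\sM(\sA\hat u+e)$. The projection $\Pi_j$ does not increase norms, so \eqref{e:M} and \eqref{e:energy} give $\|\sD\hat u\|\le\Lambda\|e\|$.

For the regression critic, $\hat u=\Pi_ju$. Given $s_i$, the action $a_i$ is independent of $(s,a_{-i})$, and $s_i$ is among the variables on which $\Pi_j$ conditions. Hence $\Pi_j$ maps functions of $(s,a_{-i})$ to functions of $(s,a_{-i})$, which means $\sD\Pi_j=\sD\Pi_j\sD$. Consequently $\|\sD\hat u\|\le\|\sD u\|\le\Lambda\|e\|$ in this case too.

In both cases $Q_j-\hat Q_j=u-\hat u$. Taking the infimum over $q$ gives $\|\sD(Q_j-\hat Q_j)\|\le2\Lambda\varepsilon_{j,\kappa}$. Together with \eqref{e:DQ}, this proves
\begin{equation}\label{e:Df}
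\|\sD(f-\hat f)\|\le E_\kappa .
\end{equation}
The bound on $G$ follows from \eqref{e:G} and the Cauchy--Schwarz inequality.

\emph{Step 5: the partition functions.} Put $v=f-\hat f$. We have $Z(f)/Z(\hat f)=\int\hat b\,e^v\,da_i$ and $Z(\hat f)/Z(f)=\int b\,e^{-v}\,da_i$. Jensen's inequality therefore gives
\[
\int\hat b\,v\,da_i\le\log\frac{Z(f)}{Z(\hat f)}\le\int b\,v\,da_i .
\]
By \eqref{e:Delta},
\[
\E\Big[\frac{\hat b-p}{\pi_i}\,v\Big]\le\Delta(p)\le\E\Big[\frac{b-p}{\pi_i}\,v\Big].
\]
Both ratios have conditional mean zero given $(s,a_{-i})$, so $v$ may be replaced by $\sD v$. The Cauchy--Schwarz inequality and \eqref{e:Df} finish the proof. \qed

\section{Proof of Proposition \ref{p:rate}}
The choice $q(z)=(\gamma z)^n$ gives \eqref{e:mono}, since $P^ng_j$ takes values in $[0,\bar r]$.

Now let $\cD$ be stationary. Then $\sd(q(P)g_j)\le\|q(P)\|\,\sigma_j$, with the operator norm taken on mean-zero functions. Complex polynomials may be used, because taking the real parts of the coefficients preserves $q(1/\gamma)=1$ and does not increase the residual.

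Put $x=\rho_K^n$. If $x\ge1/3$, take $q=1$. Otherwise take $q=F_n/F_n(1/\gamma)$. By (F2), $|F_n(1/\gamma)|\ge1/x-1$, and so (F1) gives $\|q(P)\|\le2x/(1-x)\le3x$. This proves the bound with $C=3$. For the disk, use $q(z)=(\gamma z)^n$ and $\|P\|\le1$.

For $K=[-\lambda,\lambda]$ we have $\Psi(w)=\lambda(w+1/w)/2$, which gives \eqref{e:seg}. Here $P$ is self-adjoint with spectrum in $K$. Take $q(z)=T_n(z/\lambda)/T_n(1/(\gamma\lambda))$, where $T_n$ is the Chebyshev polynomial. The denominator equals $(\rho_K^n+\rho_K^{-n})/2$, so $\|q(P)\|\le2\rho_K^n$.

The bound on $E_\kappa$ follows from $2\sigma_j\le\bar r$. \qed

\section{Proof of Proposition \ref{p:class}}
The stationary law below is of the classical product-form type \cite{kelly}. Cycle decompositions were used for random-walk displacement bounds by Mathieu \cite{mathieu}.

Let $R_k^\pi$ be the kernel $R_k$ averaged over $\pi_k$, and let $m_k$ be a stationary law of $R_k^\pi$. Define
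\[
\cD(s)\propto\exp\Big(\sum_eV_e(s)\Big)\prod_km_k(s_k).
\]
Condition on the scheduled set $S$ and on the states outside $S$. For $k\in S$, let $\alpha_k(x)$ be the probability of making a transition from state $x$. No two nodes of $S$ are adjacent, so their states are conditionally independent, with laws $\mu_k\propto m_k/\alpha_k$. They are updated independently by the kernels
\[
\tilde R_k(x,y)=(1-\alpha_k(x))\mathbf 1\{x=y\}+\alpha_k(x)R_k^\pi(x,y).
\]
Since $m_kR_k^\pi=m_k$, each $\tilde R_k$ preserves $\mu_k$. Hence $\cD$ is stationary.

The flow $\mu_k(x)\tilde R_k(x,y)$ has equal inflow and outflow at every state. It is therefore a mixture of uniform flows on simple directed cycles, including loops. We may thus sample $(s_k,s_k')$ by drawing a cycle, a uniform point on it, and the successor of that point.

Consider the probability space that records $S$, the outside states, and a cycle and a point for each $k\in S$. Advancing all the points by one step preserves the measure, and doing so $L$ times is the identity. The induced unitary operator $U$ satisfies $U^L=I$. For a function $v$ of the state, viewed on this space, $\langle Pv,v\rangle=\langle Uv,v\rangle$. The spectral theorem gives $W(P)\subset K$.

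The Schwarz--Christoffel map of this $K$ satisfies $\Psi(1)=1$ and $\Psi'(w)=c_L(1-w^{-L})^{2/L}$. Here $0<c_L\le1$, because $c_L$ is the capacity of a subset of the unit disk. Using $1-w^{-L}\le L(w-1)$ for $w\ge1$ and $L^{2/L}\le3$, we obtain
\[
\frac1H\le\frac1\gamma-1=\int_1^{1/\rho_K}\Psi'(w)\,dw\le3\Big(\frac1{\rho_K}-1\Big)^{1+2/L}.
\]
Rearranging proves the claim. \qed

\section{Proof of Proposition \ref{p:lower}}
In both constructions only node $d$ has a nontrivial action, and $a$ denotes its action at time zero. All critics within $\kappa$ hops of node $d$ vanish. By \eqref{e:G}, $G(p,p')=\E[\psi Q_0]/N$.

\emph{The sets $K_\beta$.} The binomial series gives $\Psi_\beta(w)=\sum_{x\le1}\omega_xw^x$, where $\omega_1=1/\beta$, $\omega_0=0$ and $\omega_{1-k}=(-1)^k\binom\beta k/\beta\ge0$ for $k\ge2$. Letting $w\downarrow1$ shows that these coefficients sum to one. With $\zeta=1/w$,
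\[
1+\frac{w\Psi_\beta''}{\Psi_\beta'}=1+(\beta-1)\frac{\zeta}{1-\zeta}-\frac{(\beta-1)\zeta}{1+(\beta-1)\zeta}.
\]
For $|z|<1$ we have $\operatorname{Re}\frac z{1-z}>-\frac12$ and $\operatorname{Re}\frac z{1+z}<\frac12$, so this expression has positive real part. By (F3), $\Psi_\beta$ is the exterior map of a compact convex set $K_\beta$. The boundary of $K_\beta$ is the image of the unit circle, where $|\Psi_\beta|\le1$. Thus $K_\beta$ lies in the closed unit disk.

\emph{Part (a).} Write $\rho=\rho_\beta$. Under $\cD$, let $(y_m)_{m\le d}$ be independent uniform signs, and let node $k$ hold $(y_m)_{m\le k}$. The current policy of node $d$ chooses a uniform sign. The disturbance is an integer $X$ with $\Pr(X=x)=\omega_x$. The update is
\[
y_m'=y_{m+X}\quad(m\le d),
\]
where $y_{d+1}$ stands for the current action. Since $X\le1$, node $k<d$ can compute its new state from that of node $k+1$, and node $d$ from its own state and action. So \eqref{e:dyn} holds, and $\cD$ is stationary.

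Extend $y$ to a two-sided sequence of independent signs, and let $U$ be the unitary shift operator. For a function $v$ of the state, $\langle Pv,v\rangle=\sum_x\omega_x\langle U^xv,v\rangle$. When $\|v\|=1$, the spectral theorem expresses this number as an average of $\Psi_\beta$ over the unit circle. Hence $W(P)\subset K_\beta$.

Take
\[
r_0=\frac{\bar r}2+\eta\sum_{m\le0}\rho^{-m}y_m,\qquad \eta=\frac{(1-\rho)\bar r}2 .
\]
Then $r_0\in[0,\bar r]$ and $\sigma_0=\eta/\sqrt{1-\rho^2}$.

Let $S_t$ be the sum of the first $t$ disturbances. The sign $a$ survives to time $t$ exactly when $S_1,\dots,S_t>0$, and it then occupies position $d+1-S_t$. All other signs are independent of $a$. For $m\le0$ and $n=d+1-m$, it follows that
\[
\E[a\,y_{m,t}]=\Pr(S_1,\dots,S_t>0,\ S_t=n)=\Pr(\tau_n=t),
\]
where $\tau_n$ is the first time the walk reaches $n$. The second equality is the classical duality for random walks: reverse the order of the increments, and use that upward steps have size one.

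By the strong Markov property, $\E\gamma^{\tau_n}=\phi^n$, where $\phi=\E\gamma^{\tau_1}\in(0,1)$. Conditioning on the first step gives $\phi=\gamma\sum_x\omega_x\phi^{1-x}$, that is, $\Psi_\beta(1/\phi)=1/\gamma$. Hence $\phi=\rho$, and
\[
\E[aQ_0]=\eta\sum_{m\le0}\rho^{-m}\rho^{d+1-m}=\frac{\sigma_0\rho^{d+1}}{\sqrt{1-\rho^2}} .
\]
Let $p$ and $p'$ be the point masses at $1$ and $-1$. Then $\psi=2a$ and $\chi=2$, which proves (a).

\emph{Part (b).} Write $\rho=\rho_2$. The state is $x\in\mathbb R^{\mathbb Z}$. Node $0$ holds the coordinates $m\le0$, node $d$ holds those with $m\ge d$, and every other node $k$ holds $x_k$. Define $(Tx)_m=(x_{m-1}+x_{m+1})/2$ and
\[
u_m=\sqrt{1-\rho^2}\,\rho^{m-d}\mathbf 1\{m\ge d\},\qquad
z_m=\sqrt{1-\rho^2}\,\rho^{-m}\mathbf 1\{m\le0\},\qquad
\ell_m=\frac{z_m-z_{m+2}}2 .
\]
The vectors $u$ and $z$ have unit Euclidean norm, and $\ell$ is supported on node $0$. For $0<\lambda<1$, let
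\[
x'=\lambda Tx+\xi+(a_d-\langle u,\xi\rangle)\,u,
\]
where the $\xi_m$ are independent standard normal variables and the current policy is $a_d\sim N(0,1)$. All the random series here converge absolutely almost surely. This system satisfies \eqref{e:dyn} with independent disturbances, because $u$ is supported on node $d$.

The innovation $x'-\lambda Tx$ again has independent standard normal coordinates. The centered Gaussian law $\cD$ with covariance $\Sigma=(I-\lambda^2T^2)^{-1}$ is therefore stationary. The covariance $\lambda T\Sigma$ between $x'$ and $x$ is symmetric, so the chain is reversible.

Take $r_0=\bar r\,\mathbf 1\{\langle\ell,x\rangle>0\}$, so that $\sigma_0=\bar r/2$. By Parseval's identity, the variance $\nu^2$ of $\langle\ell,x\rangle$ satisfies
\[
0<\nu^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin^2\varphi}{1-\lambda^2\cos^2\varphi}\,|\hat z(\varphi)|^2\,d\varphi\le1 .
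\]
For $t\ge1$, the variables $a$ and $\langle\ell,x_t\rangle$ are centered and jointly Gaussian, with covariance $\langle(\lambda T)^{t-1}\ell,u\rangle$. Hence $\E[a\,r_{0,t}]$ equals this covariance times $\sigma_0\sqrt{2/\pi}/\nu$. The term $t=0$ vanishes, and summing over $t$ gives
\begin{equation}\label{e:gauss}
\E[aQ_0]=\sqrt{\frac2\pi}\,\frac{\gamma\sigma_0}{\nu}\,\big\langle(I-\gamma\lambda T)^{-1}\ell,u\big\rangle .
\end{equation}
The inner product is continuous in $\lambda\in[0,1]$. The operator $(I-\gamma T)^{-1}$ has entries $\rho^{|m-n|}/\sqrt{1-\gamma^2}$. For $m\ge0$, summing geometric series gives
\[
\big((I-\gamma T)^{-1}z\big)_m=\frac{\rho^m}{\sqrt{1-\gamma^2}\sqrt{1-\rho^2}},\qquad
\big((I-\gamma T)^{-1}\ell\big)_m=\frac{\sqrt{1-\rho^2}\,\rho^m}{2\sqrt{1-\gamma^2}} .
\]
As $\lambda\uparrow1$, the inner product in \eqref{e:gauss} thus tends to $\rho^d/(2\sqrt{1-\gamma^2})$. Since $\nu\le1$ and $1/\sqrt{2\pi}>1/3$, any $\lambda$ close enough to one gives
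\[
\E[aQ_0]\ge\frac{\gamma\sigma_0\rho^d}{3\sqrt{1-\gamma^2}} .
\]
Finally, use the standard normal law as the reference measure, and take $p=\sqrt{2\pi}\max(a,0)$ and $p'=\sqrt{2\pi}\max(-a,0)$. Then $\psi=\sqrt{2\pi}\,a$ and $\chi=\sqrt{2\pi}$, which proves (b). \qed

\end{document}
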